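# The optimal number of resolvents in tilted convex duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier deduced from his quantitative Fenchel-Young inequality that one resolvent evaluation yields a small tilt after which two dual convex problems have solutions and no gap. We determine how far this can be improved with more evaluations. In infinite-dimensional Hilbert spaces, starting from a primal-dual pair with gap at most $\delta$, the worst-case number of evaluations that a deterministic algorithm needs to produce such a tilt, with components of norms at most $r$ and $s$, is asymptotic to $\delta/(2rs)$ as $\delta/(rs)\to\infty$. The lower bound allows arbitrary resolvent parameters and holds for problems whose duality gap is exactly $\delta$. The upper bound comes from a new algorithm which balances the primal and dual residuals. Methods which fix the parameter, query in the span of past residuals and return one of the answers, such as the optimal Halpern iterations, need asymptotically twice as many evaluations.

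**Keywords:** Fenchel-Young inequality, tilted convex duality, oracle complexity, Halpern iteration, residual balancing.

## 1 A Fenchel-Young inequality with $n$ resolvents

Let $E$ and $F$ be real Hilbert spaces and $\Phi\in\Gamma_0(E\times F)$ be a proper, convex, lsc function, with resolvents $J_\lambda:=(\mathrm{id}+\lambda\partial\Phi)^{-1}$. Consider the dual problems
$$\inf_{x\in E}\Phi(x,0),\qquad \sup_{q\in F}-\Phi^*(0,q).\tag{1.1}$$
Carlier [3, Section 4] associates to a *tilt* $(h,k)\in E\times F$ the function
$$\Phi_{h,k}(u,v):=\Phi(u-h,v-k)-h\cdot u-k\cdot v .$$
We call the tilt *good* if the problems (1.1) for $\Phi_{h,k}$ both have solutions and the same finite value. This means that $(0,q')\in\partial\Phi_{h,k}(x',0)$ for some $(x',q')$, or equivalently that
$$(h,q)\in\partial\Phi(x,-k)\quad\text{for some }(x,q)\in E\times F.\tag{1.2}$$
Thus $h$ is a dual residual and $k$ a primal residual. Suppose we are given $(x_0,q_0)$ with
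$$\Phi(x_0,0)+\Phi^*(0,q_0)\le\delta .\tag{1.3}$$
Such a pair exists for every $\delta$ larger than the duality gap. It is shown in [3] that $(h,k):=(x_0,0)-J_1(x_0,q_0)$ is good and that $\|h\|^2+\|k\|^2\le\delta$.

This tilt is the displacement in one step of Spingarn's method [15], a form of Douglas-Rachford splitting. Such displacements are known to have infimum zero when both problems are feasible, see [1] and [14, Corollary 1]. So arbitrarily small good tilts exist, and the question left by [3] is what it costs to find them.

By an *algorithm* we mean a deterministic procedure which is given $\delta$ and $(x_0,q_0)$ and accesses $\Phi$ only through *calls*. In a call, it chooses $\lambda>0$ and $v\in E\times F$ in terms of the previous answers, and receives $J_\lambda v$ and $\Phi(J_\lambda v)$. Only calls are counted. Let $\mathcal N(\delta,r,s)$ be the least $n$ for which some algorithm, for all data satisfying (1.3), returns after at most $n$ calls a good tilt with $\|h\|\le r$ and $\|k\|\le s$. Our main result (Theorems 2.3 and 3.3) is that, when $E$ and $F$ are infinite-dimensional, for every $\varepsilon>0$,
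$$\frac{\delta}{2rs}\ \le\ \mathcal N(\delta,r,s)\ \le\ (1+\varepsilon)\frac{\delta}{2rs}+C_\varepsilon ,\tag{1.4}$$
where $C_\varepsilon$ depends only on $\varepsilon$.

Carlier's inequality has been refined in [2, 5, 16], which do not address this question. The closest results concern nonexpansive maps. Lieder [10] and Kim [9] obtained the rate of the optimal Halpern iteration, Park and Ryu [12] proved that no deterministic algorithm improves on it, and Yoon, Kim, Suh and Ryu [17] found a dual iteration with the same rate. These works bound the norm of the whole residual of one map in terms of the distance to a fixed point; see [13] for the case without fixed points. Here there may be no solution, $\lambda$ may vary, and the two residuals have separate tolerances. The Halpern-type estimates give $\mathcal N\le\lceil\delta/(rs)\rceil$, and Proposition 4.1 shows that such methods cannot do better.

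For $z=(x,q)$ and $g=(p,y)$ in $E\times F$, write the Fenchel-Young gap as
$$\mathcal G(z,g):=\Phi(x,y)+\Phi^*(p,q)-z\cdot g\ \ge 0 .$$
Condition (1.3) reads $\mathcal G((x_0,q_0),0)\le\delta$. We call $(z,g)$ *exact* if $\mathcal G(z,g)=0$, that is, if $(p,q)\in\partial\Phi(x,y)$. An exact pair provides the good tilt $(p,-y)$, together with the solutions $x+p$ and $q+y$ of the tilted problems.

We shall use three facts. First, adding two Fenchel-Young inequalities as in [3, (1.1)] gives
$$\mathcal G(z,g)+(z'-z)\cdot(g'-g)\ge0\quad\text{whenever $(z',g')$ is exact.}\tag{1.5}$$
Second, $\mathcal G(z,g)+z\cdot g$ is convex, so every convex combination satisfies
$$\mathcal G\Big(\sum_j\theta_j(z_j,g_j)\Big)\le\sum_j\theta_j\,\mathcal G(z_j,g_j)+\sum_{i<j}\theta_i\theta_j\,(z_i-z_j)\cdot(g_i-g_j).\tag{1.6}$$
Third, given $\lambda>0$ and $v=(v_1,v_2)$, the single call $(x,y)=J_\lambda(v_1,\lambda v_2)$ produces an exact pair with
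$$z+\Lambda g=v,\qquad\text{where }\ \Lambda(p,y):=(\lambda p,\,y/\lambda).\tag{1.7}$$

Note also that replacing $\Phi$ by $\Phi(s\,\cdot)/(rs)$ divides $(x,y)$ by $s$, $(p,q)$ by $r$ and $\mathcal G$ by $rs$. Calls to one function can be simulated by calls to the other, so $\mathcal N$ depends only on $\delta/(rs)$.

The next lemma is essentially known: the iteration is that of [17]. We give a proof based on (1.6), which will serve as a model in Section 3.

**Lemma 1.1.** *Given $(z_0,g_0)$ with $\mathcal G(z_0,g_0)\le\Gamma$, and $n\ge1$, one can compute with $n$ calls an exact pair $(z,g)$ such that $\|g-g_0\|^2\le\Gamma/n$.*

*Proof.* For $m=n,\dots,1$, we maintain a pair such that
$$\mathcal G(z,g)\le m\big(\Gamma/n-\|g-g_0\|^2\big),$$
starting from $(z_0,g_0)$. With $\lambda=1$, compute an exact pair with $z'+g'=z+g-2m(g-g_0)$, and put $\xi:=g'-g$. Then $z'-z=-\xi-2m(g-g_0)$, hence
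$$B:=\mathcal G(z,g)+\tfrac1m(z'-z)\cdot\xi\le m\big(\Gamma/n-\|g+\xi/m-g_0\|^2\big).$$
If $m\ge2$, the next pair is $(1-\frac1m)(z,g)+\frac1m(z',g')$, whose gap is at most $(1-\frac1m)B$ by (1.6). If $m=1$, then $B\ge0$ by (1.5), and we return $(z',g')$. $\square$

Under (1.3), $n$ calls therefore give a good tilt with $\|h\|^2+\|k\|^2\le\delta/n$, which for $n=1$ is Carlier's result. After rescaling, they give $\mathcal N(\delta,r,s)\le\lceil\delta/(rs)\rceil$.

## 2 Lower bounds for tilted dual convex problems

In this section, $E$ and $F$ are infinite-dimensional. Given orthonormal sequences $(e_i)_{i\ge1}$ in $E$ and $(f_i)_{i\ge1}$ in $F$, set
$$c_0:=\tfrac12(e_1,f_1),\qquad c_i:=\tfrac12(e_{i+1}-e_i,\ f_{i+1}+f_i),\quad i\ge1 .$$
These vectors are pairwise orthogonal, with $\|c_0\|^2=\frac12$ and $\|c_i\|=1$ for $i\ge 1$. For $\varphi\in\Gamma_0(\mathbb R)$, define $\Phi\in\Gamma_0(E\times F)$ by
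$$\Phi(w):=\begin{cases}\varphi(w\cdot c_0)&\text{if }w\cdot c_i=0\text{ for all }i\ge1,\\+\infty&\text{otherwise.}\end{cases}\tag{2.1}$$
Chains of linear constraints are a familiar source of lower bounds, see [12]. Here the chain is infinite, and its role is to transmit the scalar function $\varphi$ to the two residuals.

**Lemma 2.1.** *The function (2.1) has the following properties.*

*(a) If $(p,q)\in\partial\Phi(x,y)$, then the series $t:=\sum_i y\cdot f_i$ and $t^*:=2\sum_i p\cdot e_i$ converge, $t^*\in\partial\varphi(t)$, and $x\cdot p+y\cdot q=tt^*$.*

*(b) The problems (1.1) have values $\varphi(0)$ and $-\varphi^*(0)$, attained at $x=0$ and $q=0$.*

*(c) If $v$ is orthogonal to $(e_i,0)$ and $(0,f_i)$ for all $i\ge j$, then $J_\lambda v$ and $\Phi(J_\lambda v)$ depend on the two sequences only through their first $j$ terms.*

*Proof.* By orthogonality, $\Phi^*(w^*)=\varphi^*(\beta_0)$ if $w^*=\sum_{i\ge0}\beta_ic_i$ with $\beta\in\ell^2$, and $\Phi^*(w^*)=+\infty$ otherwise. If $w^*=(p,q)$ has this form, then $2p\cdot e_i=\beta_{i-1}-\beta_i$, so that
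$$2\sum_{i\ge1}p\cdot e_i=\beta_0 .$$
If $w=(x,y)\in\operatorname{dom}\Phi$, then for every $m\geq 1$,
$$w\cdot c_0=\sum_{i=0}^{m-1}w\cdot c_i=\sum_{i=1}^{m-1}y\cdot f_i+\tfrac12(x\cdot e_m+y\cdot f_m),$$
so that $w\cdot c_0=\sum_i y\cdot f_i$. On the respective domains we thus have $\Phi(w)=\varphi(t)$, $\Phi^*(w^*)=\varphi^*(t^*)$ and $w\cdot w^*=tt^*$. This gives (a). It also gives (b), because $y=0$ forces $t=0$ and $p=0$ forces $t^*=0$.

Finally,
$$J_\lambda v=v-\lambda\beta_0c_0-\sum_{i\ge1}(v\cdot c_i)c_i,$$
where $\beta_0$ is the unique solution of $\beta_0\in\partial\varphi(v\cdot c_0-\lambda\beta_0/2)$, and $\Phi(J_\lambda v)=\varphi(v\cdot c_0-\lambda\beta_0/2)$. Under the assumption of (c), the terms with $i\ge j$ vanish. $\square$

We now choose the sequences adaptively, in the manner of Nemirovski and Yudin [11].

**Lemma 2.2.** *Let $\varphi\in\Gamma_0(\mathbb R)$, and consider an algorithm started at $(0,0)$ which makes at most $n$ calls. There are orthonormal sequences such that, if its output $(h,k)$ for the function (2.1) is good, then there are $t\in\mathbb R$ and $t^*\in\partial\varphi(t)$ with*
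$$|t|\le\sqrt n\,\|k\|,\qquad|t^*|\le2\sqrt n\,\|h\|.\tag{2.2}$$

*Proof.* We may assume that exactly $n$ calls are made. When the $j$-th call is made, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $E$-components of the first $j$ query points. Choose $f_j$ in the same way in $F$, and give the answer determined by Lemma 2.1(c).

Once $(h,k)$ is returned, complete the orthonormal sequences so that, for $i>n$, $e_i$ is orthogonal to $h$ and to the $E$-components of all query points, and $f_i$ is orthogonal to $k$ and to their $F$-components. All the answers are then correct for the resulting function $\Phi$.

If $(h,k)$ is good, apply Lemma 2.1(a) to (1.2). Each of the two series has at most $n$ nonzero terms, and the Cauchy-Schwarz inequality gives (2.2). $\square$

**Theorem 2.3.** *Let $\delta,r,s>0$, and consider an algorithm started at $(0,0)$ which makes at most $n\geq 1$ calls. There is $\Phi\in\Gamma_0(E\times F)$, for which $x=0$ and $q=0$ solve the problems (1.1) and the duality gap equals $\delta$, such that the output either is not good or satisfies*
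$$\max\Big(\frac{\|h\|^2}{r^2},\frac{\|k\|^2}{s^2}\Big)\ge\frac{\delta}{2nrs}.\tag{2.3}$$
*In particular, $\mathcal N(\delta,r,s)\ge\delta/(2rs)$. The same statement holds, for another $\Phi$, with (2.3) replaced by*
$$\|h\|^2+\|k\|^2\ge\frac2\pi\,\frac{\delta}{n}.\tag{2.4}$$

*Proof.* We use Lemma 2.2 with functions satisfying $\varphi(0)=\delta$ and $\min\varphi=0$. The claims on the solutions and on the gap then follow from Lemma 2.1(b).

For (2.3), take
$$\varphi(t):=a(b-t)_+,\qquad a:=\sqrt{2\delta r/s},\quad b:=\sqrt{\delta s/(2r)} .$$
If $t^*\in\partial\varphi(t)$, then $t\ge b$ or $t^*=-a$. By (2.2), $\|k\|^2\ge b^2/n$ or $\|h\|^2\ge a^2/(4n)$, which is (2.3). The case of no call is excluded in the same way, since $0\notin\partial\varphi(0)$.

For (2.4), take
$$\varphi(t):=2\int_t^{\infty}\sqrt{(b^2-\tau_+^2)_+}\,d\tau,\qquad b^2:=2\delta/\pi .$$
This function is convex, and $t^2+\varphi'(t)^2/4\ge b^2$ for every $t$. Hence (2.2) gives $n(\|h\|^2+\|k\|^2)\ge b^2$. $\square$

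*Remark 2.4.* These bounds hold although the algorithm starts from the primal and dual solutions and only has to name a good tilt, without solving the tilted problems. In particular, the order $\sqrt\delta$ in [3] cannot be improved by any algorithm using a bounded number of calls.

## 3 Balancing the primal and dual residuals

We now show that the constant in (2.3) is sharp. The spaces $E$ and $F$ are arbitrary Hilbert spaces in this section.

The idea is to replace $\|g\|^2$, in the proof of Lemma 1.1, by a smoothed version of $\max(\|p\|^2,\|y\|^2)$. For a suitable $\lambda$, its Hessian is bounded by $\Lambda$, rather than $2\,\mathrm{id}$, except for a large term of rank one. This choice increases $\lambda$ when $\|p\|>\|y\|$, as in the residual balancing rule of He, Yang and Wang [8]. The difficulty is to show that the rank-one term costs a negligible proportion of the calls.

This is the purpose of the next lemma. Its proof uses the update and the determinant estimate of the online Newton step [7], see also the second-order perceptron [4]. What matters is that, for fixed $L$, one can take $N=\rho^2+O(\rho)$, with a leading term independent of $L$.

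**Lemma 3.1.** *Let $(X,\langle\cdot,\cdot\rangle)$ be a Hilbert space with norm $|\cdot|$, let $\ell\in X$ with $|\ell|\le L$, and set $|\xi|_\ell^2:=|\xi|^2+\langle\ell,\xi\rangle^2$. Let $\sigma>0$, $\rho\ge1$, $D:=2\rho\sqrt{1+L^2}$, and let $N$ be an integer with*
$$(1-1/D)N>\rho^2+D\log(1+L^2).\tag{3.1}$$
*There is a rule choosing $u_j\in X$ in terms of $\xi_1,\dots,\xi_{j-1}$ such that, for all $\xi_1,\dots,\xi_N\in X$, one has $|u_i-u_j|\le\sigma D$ for all $i,j$, and there is a probability vector $\theta$ with*
$$\sum_{j=1}^N\theta_j\big(\sigma^2+|\xi_j|^2+2\langle u_j,\xi_j\rangle\big)\ge2\sigma\rho\,\Big|\sum_{j=1}^N\theta_j\xi_j\Big|_\ell .\tag{3.2}$$

*Proof.* By homogeneity, take $\sigma=1$. Write $|u|_A^2:=\langle u,Au\rangle$, and set
$$A_0:=(\mathrm{id}+\ell\otimes\ell)^{-1},\qquad K:=\{u\in X:\ |u|_{A_0}\le\rho\}.$$
The ellipsoid $K$ has support function $\rho|\cdot|_\ell$ and diameter at most $D$. Let $\nu_j:=\xi_j/|\xi_j|$, with $\nu_j:=0$ if $\xi_j=0$, and let $A_j:=A_{j-1}+D^{-1}\nu_j\otimes\nu_j$. Start from $u_1:=0$, and let $u_{j+1}$ be the projection of $u_j+A_j^{-1}\nu_j$ onto $K$ for the norm $|\cdot|_{A_j}$.

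We claim that for every $u\in K$ there is $j\le N$ such that $m_j:=\langle u-u_j,\nu_j\rangle<1$. Otherwise $1\le m_j\le D$ for all $j$, hence $2m_j-m_j^2/D\ge2-1/D$. Since projections are nonexpansive,
$$|u-u_{j+1}|_{A_j}^2\le|u-u_j|^2_{A_{j-1}}+m_j^2/D-2m_j+\langle\nu_j,A_j^{-1}\nu_j\rangle .$$
Summing over $j$, we obtain
$$(2-1/D)N\le\rho^2+\sum_{j=1}^N\langle\nu_j,A_j^{-1}\nu_j\rangle .\tag{3.3}$$
Take determinants on the span of $\ell,\nu_1,\dots,\nu_N$, which is invariant under every $A_j$. Then
$$D^{-1}\langle\nu_j,A_j^{-1}\nu_j\rangle=1-\frac{\det A_{j-1}}{\det A_j}\le\log\frac{\det A_j}{\det A_{j-1}} .$$
Moreover, $\det A_0\ge(1+L^2)^{-1}$ and $\log\det A_N\le\operatorname{tr}(A_N-\mathrm{id})\le N/D$. The sum in (3.3) is therefore at most $N+D\log(1+L^2)$, contradicting (3.1). This proves the claim.

For the index given by the claim, $2\langle u-u_j,\xi_j\rangle\le2|\xi_j|\le1+|\xi_j|^2$. Consequently,
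$$\inf_{u\in K}\ \max_\theta\ \sum_j\theta_j\big(1+|\xi_j|^2+2\langle u_j-u,\xi_j\rangle\big)\ge0 .$$
As $K$ is convex and weakly compact, the minimax theorem allows us to exchange the infimum and the maximum. This gives (3.2). $\square$

Fix $\varepsilon\in(0,1/4)$. For $g=(p,y)$, define
$$\Delta(g):=\|p\|^2-\|y\|^2,\qquad S(g):=\sqrt{\Delta(g)^2+\varepsilon^2},\qquad\Psi(g):=\tfrac12\big(\|g\|^2+S(g)\big).$$
Note that $\Psi(g)\ge\max(\|p\|^2,\|y\|^2)$ and $\Psi(0)=\varepsilon/2$. We shall maintain an inequality of the form $\mathcal G\le R(1-\Psi)$, and decrease $R$ by almost $2$ per call.

**Proposition 3.2.** *There are an integer $N\geq 1$ and $\Gamma_*>0$, depending only on $\varepsilon$, with the following property. Let $(z,g)$ and $R$ be given, with*
$$\Psi(g)<1,\qquad\mathcal G(z,g)\le\Gamma:=R(1-\Psi(g)),\qquad\Gamma\ge\Gamma_* .$$
*Then one can compute with $N$ calls a pair $(z^+,g^+)$ such that*
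$$\Psi(g^+)<1,\qquad\mathcal G(z^+,g^+)\le\big(R-2(1-3\varepsilon)N\big)\big(1-\Psi(g^+)\big).$$

*Proof.* Set $L:=6/\varepsilon$, and fix $\rho\ge1$ so large that $N:=\lfloor(1+\varepsilon)\rho^2\rfloor$ satisfies (3.1). Below, $C$ denotes constants depending only on $\varepsilon$. Put $\omega:=1-\Psi(g)=\Gamma/R\in(0,1]$.

*Step 1: choice of $\lambda$.* Write $\Delta,S$ for $\Delta(g),S(g)$, so that $\varepsilon\le S\le2$. Let
$$\gamma:=\tfrac12\Big(1+\frac\Delta S\Big),\qquad\lambda:=\sqrt{\frac\gamma{1-\gamma}} .$$
Then $\nabla\Psi(g)=2(\gamma p,(1-\gamma)y)$ and $\lambda+1/\lambda=2S/\varepsilon\le4/\varepsilon$. Let $X$ be $E\times F$ with the scalar product $\langle\xi,\zeta\rangle:=\xi\cdot\Lambda\zeta$, and let $\ell:=2\varepsilon^{-1/2}\Lambda^{-1}(p,-y)$. We have
$$\|\zeta\|^2\le\frac4\varepsilon|\zeta|^2,\qquad|\ell|^2\le\frac{16}{\varepsilon^2}\|g\|^2\le\frac{32}{\varepsilon^2}\le L^2 .$$

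For $\zeta=(\zeta_E,\zeta_F)$, set
$$d:=\Delta(g+\zeta)-\Delta=\sqrt\varepsilon\,\langle\ell,\zeta\rangle+\|\zeta_E\|^2-\|\zeta_F\|^2 .$$
Then $d^2\le2\varepsilon\langle\ell,\zeta\rangle^2+2\|\zeta\|^4$, and
$$S(g+\zeta)\le\frac{S^2+S(g+\zeta)^2}{2S}\le S+\frac\Delta S\,d+\frac{d^2}{2\varepsilon}.$$
Since $\gamma\|\zeta_E\|^2+(1-\gamma)\|\zeta_F\|^2=\sqrt{\gamma(1-\gamma)}\,|\zeta|^2\le\frac12|\zeta|^2$, we deduce
$$\Psi(g+\zeta)\le\Psi(g)+\nabla\Psi(g)\cdot\zeta+\frac12|\zeta|_\ell^2+\frac{\|\zeta\|^4}{2\varepsilon}.\tag{3.4}$$

*Step 2: the calls.* Apply Lemma 3.1 in $X$ with $\sigma^2:=(1-\varepsilon)\Gamma$. For $j=1,\dots,N$, given $u_j$, use (1.7) to compute an exact pair with
$$z_j+\Lambda g_j=z+\Lambda g-R\nabla\Psi(g)-2\Lambda u_j ,$$
and set $\xi_j:=g_j-g$. Thus
$$z_j-z=-\Lambda(\xi_j+2u_j)-R\nabla\Psi(g).\tag{3.5}$$
Let $\theta$ be given by the lemma and $\bar\xi:=\sum_j\theta_j\xi_j$. By (3.2),
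$$\alpha:=\Gamma+\sum_j\theta_j\big(|\xi_j|^2+2\langle u_j,\xi_j\rangle\big)\ge\varepsilon\Gamma+2\sigma\rho|\bar\xi|_\ell .$$
Define $\tau:=4\sigma^2\rho^2/(R\alpha)$ and $\zeta:=\tau\bar\xi$. The last inequality gives
$$0<\tau\le\frac{4\rho^2}{\varepsilon R}=\frac{4\rho^2\omega}{\varepsilon\Gamma},\qquad|\zeta|_\ell\le\frac{2\sigma\rho}R,\qquad\|\zeta\|\le\frac{C\omega}{\sqrt\Gamma}.\tag{3.6}$$
In particular $\tau\le1$ if $\Gamma_*$ is large enough. We set
$$(z^+,g^+):=(1-\tau)(z,g)+\tau\sum_j\theta_j(z_j,g_j),$$
so that $g^+=g+\zeta$.

*Step 3: the new gap.* By (1.5) and (3.5),
$$0\le B:=\Gamma+\sum_j\theta_j(z_j-z)\cdot\xi_j=2\Gamma-\alpha-R\nabla\Psi(g)\cdot\bar\xi .$$
Again by (3.5),
$$(z_i-z_j)\cdot(g_i-g_j)=-|\xi_i-\xi_j|^2-2\langle u_i-u_j,\xi_i-\xi_j\rangle\le|u_i-u_j|^2\le D^2\Gamma .$$
Hence (1.6), followed by $\tau(1-\tau)B\le\tau B$, yields
$$\begin{aligned}\mathcal G(z^+,g^+)&\le(1-\tau)\Gamma+\tau(1-\tau)(B-\Gamma)+\tau^2D^2\Gamma\\&\le\Gamma-\tau\alpha-R\nabla\Psi(g)\cdot\zeta+(1+D^2)\tau^2\Gamma .\end{aligned}$$
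Add $R$ times (3.4). The linear terms cancel, and $\Gamma+R\Psi(g)=R$. By (3.6),
$$\tau\alpha-\frac R2|\zeta|_\ell^2\ge\frac{2\sigma^2\rho^2}R=2(1-\varepsilon)\rho^2\omega,\qquad\tau^2\Gamma+R\|\zeta\|^4\le\frac{C\omega}\Gamma .$$
With $\omega^+:=1-\Psi(g^+)$, we arrive at
$$\mathcal G(z^+,g^+)\le R\omega^+-\big(2(1-\varepsilon)\rho^2-C/\Gamma\big)\,\omega .$$
Since $\|\nabla\Psi(g')\|\le2\|g'\|$ for every $g'$, (3.6) also gives $|\omega^+-\omega|\le C\omega/\sqrt\Gamma$. If $\Gamma_*$ is large enough, we therefore have $\omega^+>0$ and
$$\mathcal G(z^+,g^+)\le\big(R-2(1-2\varepsilon)\rho^2\big)\,\omega^+ .$$
It remains to observe that $(1-2\varepsilon)\rho^2\ge(1-3\varepsilon)N$. $\square$

**Theorem 3.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all Hilbert spaces $E,F$ and all $\delta,r,s>0$,*
$$\mathcal N(\delta,r,s)\le(1+\varepsilon)\frac\delta{2rs}+C_\varepsilon .$$
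*The algorithm uses no values of $\Phi$, and it also returns solutions of the two tilted problems.*

*Proof.* Fix $\varepsilon\in(0,1/4)$, and start from $z=(x_0,q_0)$, $g=0$ and $R=\delta/(1-\varepsilon/2)$. As long as $R(1-\Psi(g))\ge\Gamma_*$, apply Proposition 3.2 and decrease $R$ by $2(1-3\varepsilon)N$. Since $\mathcal G\ge0$ and $\Psi(g)<1$, the number $R$ stays nonnegative. This phase therefore stops after at most
$$\frac{\delta}{2(1-3\varepsilon)(1-\varepsilon/2)}$$
calls, at a pair with $\mathcal G(z,g)<\Gamma_*$ and $\|p\|,\|y\|<1$.

From this pair, Lemma 1.1 gives, with $\lceil\Gamma_*/\varepsilon^2\rceil$ further calls, an exact pair with $\|p\|,\|y\|\le1+\varepsilon$. This bounds $\mathcal N(\delta,1+\varepsilon,1+\varepsilon)$, and by scaling
$$\mathcal N(\delta,r,s)\le\frac{(1+\varepsilon)^2}{(1-3\varepsilon)(1-\varepsilon/2)}\,\frac\delta{2rs}+\Big\lceil\frac{\Gamma_*}{\varepsilon^2}\Big\rceil .$$
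The result follows because $\varepsilon$ is arbitrary. $\square$

## 4 Connection with Halpern iterations and monotone operators

We assume again that $E$ and $F$ are infinite-dimensional. Call *span method* an algorithm which fixes $\lambda$ in advance, computes exact pairs with
$$z_j+\Lambda g_j\in(x_0,q_0)+\operatorname{span}\{\Lambda g_i:\ i<j\},\tag{4.1}$$
and returns one of the tilts $(p_j,-y_j)$. The coefficients in (4.1) may depend on the previous answers. This class contains Spingarn's method and its accelerations by the iterations of [9, 10, 17], including the rescaled method of Lemma 1.1.

**Proposition 4.1.** *The least number of calls with which a span method can guarantee $\|h\|\le r$ and $\|k\|\le s$, for all data satisfying (1.3), is exactly $\lceil\delta/(rs)\rceil$.*

*Proof.* The upper bound is Lemma 1.1. For the lower bound, fix $\lambda$ and $n$, and take $(x_0,q_0)=(0,0)$. We construct two functions with $\mathcal G(0,0)=\delta$. For the first, (4.1) forces $\|p_j\|^2\ge\delta/(\lambda n)$ for all $j\le n$, and for the second it forces $\|y_j\|^2\ge\lambda\delta/n$. Together these give $rs\ge\delta/n$. Replacing $\Phi$ by $\Phi(\sqrt\lambda\,\cdot)$, we may assume $\lambda=1$.

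Let $\Sigma$ reverse the order of the coordinates of $\mathbb R^n$. Identify $\ker(\Sigma-\mathrm{id})$ with a subspace of $E$ and $\ker(\Sigma+\mathrm{id})$ with a subspace of $F$. Functions on $\mathbb R^n$ are extended to $E\times F$ by composition with the orthogonal projection. With $b:=\sqrt\delta$, let
$$\psi(w):=b(b-w_n)_+\quad\text{if }w_i=w_{n-i}\text{ for }1\le i<n,$$
and $\psi(w):=+\infty$ otherwise. Then $\psi(0)+\psi^*(0)=\delta$.

If $v\in\mathbb R^n$ and $v_n=0$, then $2J_1v-v=(v_{n-1},\dots,v_1,2b)$. The exact pair with $z+g=v$ is thus given by
$$g=\tfrac12\big(v-\Sigma(2J_1v-v)\big)=\tfrac12(v_1-2b,\ v_2-v_1,\ \dots,\ v_n-v_{n-1}).\tag{4.2}$$
By induction, for $j\le n$ the $j$-th query is supported on the first $j-1$ coordinates, and the coordinates of $g_j$ sum to $-b$. Since $(1,\dots,1)\in E$, it follows that $\|p_j\|\ge b/\sqrt n$.

For the second function, exchange the roles of the two eigenspaces and replace $\psi$ by $\psi^*$. Each operation changes the sign in front of $\Sigma$ in (4.2), the second by Moreau's identity, so $g$ is unchanged. Now $(1,\dots,1)\in F$, whence $\|y_j\|\ge b/\sqrt n$. $\square$

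The journal version of [3] also bounds from below the Haraux function of a maximal monotone operator $M$ (see [5] for its history):
$$H_M(w,w^*):=\sup\{(w-w')\cdot(w'^*-w^*):\ w'^*\in Mw'\}.$$
Let $M$ act on $E\times F$. Calls now return values of the resolvents of $M$, and good tilts are defined by (1.2) with $M$ in place of $\partial\Phi$. In this setting, the problem can be solved exactly for the size $\|h\|^2+\|k\|^2$ used in [3].

**Proposition 4.2.** *Consider all maximal monotone operators $M$ and pairs $(x_0,q_0)$ with $H_M((x_0,0),(0,q_0))\le\delta$. For every $n\ge1$, the best bound on $\|h\|^2+\|k\|^2$ that an algorithm returning a good tilt after at most $n$ calls can guarantee is exactly $\delta/n$. Moreover, (1.4) remains true for this class.*

*Proof.* By [6], $H_M$ is nonnegative and vanishes exactly on the graph of $M$, and $H_M(w,w^*)+w\cdot w^*$ is convex. Thus $\mathcal G(z,g):=H_M((x,y),(p,q))$ satisfies (1.6), and it satisfies (1.5) by definition. The scaling and (1.7) are unchanged. The proofs of Lemma 1.1 and Theorem 3.3 use nothing else, which gives both upper bounds.

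For the lower bounds, apply Lemma 2.2 with $\varphi(t):=-\delta\log t$ for $t>0$ and $\varphi(t):=+\infty$ otherwise. Every $t^*\in\partial\varphi(t)$ satisfies $tt^*=-\delta$, so Lemma 2.1(a) gives $H_{\partial\Phi}(0,0)=\delta$. If the output is good, (2.2) yields
$$\frac\delta n\le2\|h\|\,\|k\|\le\|h\|^2+\|k\|^2 .\qquad\square$$

*Remark 4.3.* Under the stronger assumption (1.3), Lemma 1.1 and (2.4) place the best guarantee for $\|h\|^2+\|k\|^2$ between $2\delta/(\pi n)$ and $\delta/n$. We have not determined the exact constant in that case. We have also not treated randomized algorithms, nor tried to make $C_\varepsilon$ small.

## References

[1] H. H. Bauschke, W. L. Hare, and W. M. Moursi. On the range of the Douglas-Rachford operator. *Math. Oper. Res.*, 41:884–897, 2016.

[2] H. H. Bauschke, S. Singh, and X. Wang. On Carlier's inequality. *J. Convex Anal.*, 30:499–514, 2023.

[3] G. Carlier. Fenchel-Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 33:1463–1472, 2023. Numbering refers to the preprint hal-03614052v1.

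[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 34:640–668, 2005.

[5] P. L. Combettes and J. N. Mayrand. Lower bounds on the Haraux function. arXiv:2508.15735, 2025.

[6] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 20:59–65, 1988.

[7] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 69:169–192, 2007.

[8] B. S. He, H. Yang, and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 106:337–356, 2000.

[9] D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 190:57–87, 2021.

[10] F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15:405–418, 2021.

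[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *International Conference on Machine Learning*, 2022.

[13] J. Park and E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. *International Conference on Machine Learning*, 2023.

[14] E. K. Ryu, Y. Liu, and W. Yin. Douglas-Rachford splitting and ADMM for pathological convex optimization. *Comput. Optim. Appl.*, 74:747–778, 2019.

[15] J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10:247–265, 1983.

[16] W. Yang. Sharp lower bounds on the Haraux function beyond reflexivity. arXiv:2608.13139, 2026.

[17] T. Yoon, J. Kim, J. J. Suh, and E. K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. arXiv:2404.13228, 2024.
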